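# A sharp threshold for the global convergence of EM in the *smoothEM* spike model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian mixture behind the *smoothEM* procedure, in which the baseline component has mean zero and the baseline weight, spike size and noise variance are all unknown. The existing guarantee for this model is local and requires a large signal to noise ratio. We remove both restrictions. When the fitted baseline weight is kept above 1/2, the true parameter is the only stationary point of the population likelihood, and the EM algorithm converges to it geometrically from every initialization. The bound 1/2 can be lowered to an explicit constant $\alpha_c=0.4674\ldots$, and no further. We also give a finite sample error bound that allows for an estimated trend and for spikes in arbitrary positions.

## 1 Introduction and Motivation

Many signals consist of a smooth trend, noise and occasional spikes. Dang, Cremona and Chiaromonte (2022) describe them by

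$$y_i=f(x_i)+\mu^*z_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $z_i\in\{0,1\}$ marks the spikes and the $\epsilon_i$ are independent $N(0,\sigma^{*2})$ errors. Their *smoothEM* procedure estimates $f$ with splines. It then uses the Expectation-Maximization (EM) algorithm to fit the residuals with the mixture

$$\xi\sim\alpha^*N(0,\sigma^{*2})+(1-\alpha^*)N(\mu^*,\sigma^{*2}),\tag{2}$$

where $\alpha^*>1/2$ and $\theta^*=(\alpha^*,\mu^*,\sigma^{*2})$ is unknown. Their main theorem follows Balakrishnan, Wainwright and Yu (2017). It gives geometric convergence of first order EM for a start near $\theta^*$ and a large signal to noise ratio.

Global guarantees exist for other mixtures. Xu, Hsu and Maleki (2016) and Daskalakis, Tzamos and Zampetakis (2017) treat two equally weighted components. Xu, Hsu and Maleki (2018) and Weinberger and Bresler (2022) treat unequal weights with symmetric means. The closest result is due to Balanov and Bendory (2026), who prove that population EM converges globally for univariate mixtures with free weights and free means. In all these results the variance is known. Kwon and Caramanis (2020) also estimate the variances, but need separated components and a good start.

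Model (2) has an unknown variance and one mean fixed at zero. This changes the answer: EM can be trapped on an open set of initializations. In this article we determine exactly how far the baseline weight must be bounded from below to prevent this. Let $u_c$ be the positive root of $u=2(1-e^{-u})$, and set

$$u_c=1.5936\ldots,\qquad \alpha_c=\frac{2(u_c-1)}{u_c^2}=0.46748\ldots,\qquad \pi_c=1-\alpha_c.\tag{3}$$

For a lower bound $a\le1/2$ on the fitted weight, we prove that EM converges for every true parameter and every initialization if and only if $a\ge\alpha_c$. The natural requirement that spikes be a minority is therefore enough, by a narrow margin.

Section 2 collects background and Section 3 describes the algorithm. Section 4 states the guarantees and Section 5 discusses their limits. All proofs are in the Supplementary Material below.

## 2 Technical background

### 2.1 EM algorithm for the spike mixture

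Let $\phi_v$ be the $N(0,v)$ density and $Z$ a standard normal variable. For $\theta=(\alpha,\mu,\sigma^2)$, write $\pi=1-\alpha$; the letter $\pi$ always denotes a weight. The fitted density, the posterior probability of a spike and the population log-likelihood are

$$q_\theta(x)=\alpha\phi_{\sigma^2}(x)+\pi\phi_{\sigma^2}(x-\mu),\qquad w_\theta(x)=\frac{\pi\phi_{\sigma^2}(x-\mu)}{q_\theta(x)},\qquad \ell(\theta)=\mathbb E\log q_\theta(\xi).$$

Let $Q(\theta'|\theta)$ be the expected complete data log-likelihood. EM maximizes $Q(\cdot|\theta_k)$. First order EM takes a step along its gradient at $\theta_k$, which equals $\nabla\ell(\theta_k)$.

### 2.2 Counting sign changes

A signed measure has $k$ sign changes if $k+1$ is the least number of consecutive intervals (points allowed) that cover $\mathbb R$ and on each of which it has one sign. We use the classical rule of signs (Karlin, 1968).

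**Lemma 1.** *Let $\nu\ne0$ have $k$ sign changes and an everywhere finite Laplace transform. Then $\int e^{ty}\nu(dy)$ has at most $k$ real zeros, counted with multiplicity. Near $-\infty$ and $+\infty$ it has the first and the last sign of $\nu$, respectively.*

A Gaussian convolution is a Laplace transform up to positive factors. The conclusion therefore also holds for $\phi_v*\nu$, and for $\int e^{tx}b(x)(\phi_v*\nu)(x)\,dx$ with $b$ positive and bounded.

## 3 The constrained EM approach

### 3.1 The algorithm

For $0\le a\le1/2$, let $\Omega_a=\{\theta:\ 0<\alpha<1,\ \alpha\ge a,\ \mu\in\mathbb R,\ \sigma^2>0\}$. With $w=w_\theta(\xi)$, the unique maximizer $M(\theta)$ of $Q(\cdot|\theta)$ over $\Omega_a$ is

$$\alpha^+=\max\{a,\,1-\mathbb Ew\},\qquad \mu^+=\frac{\mathbb E\xi w}{\mathbb Ew},\qquad (\sigma^2)^+=\mathbb E\xi^2-\frac{(\mathbb E\xi w)^2}{\mathbb Ew}.\tag{4}$$

The population EM iterates are $\theta_{k+1}=M(\theta_k)$. Sample EM replaces expectations by averages over the residuals. First order EM with step $h$ computes $\theta_k+h\nabla\ell(\theta_k)$ and then replaces $\alpha$ by $\max\{a,\alpha\}$.

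We call $\theta$ *stationary* if it satisfies the Karush–Kuhn–Tucker conditions for maximizing $\ell$ over $\Omega_a$, so points with $\alpha=a$ are included. This is equivalent to $M(\theta)=\theta$. At any other point $\ell(M(\theta))>\ell(\theta)$.

### 3.2 Some observations and remarks

With $a=1/2$, the update (4) is ordinary EM on the parameter space of Dang et al., with its edge $\alpha=1/2$ added.

Our analysis starts from the zeros of the mixture gradient function of Lindsay (1983). Sign change counts for mixtures appear in Lindsay and Roeder (1997), and Balanov and Bendory (2026) use them to classify stationary points. In their setting, stationarity forces as many zeros as Lemma 1 allows. In ours, it forces three zeros while four are allowed. The main work is to control the remaining zero, and this is where $\alpha_c$ arises.

## 4 Theoretical remarks and guarantees

Let $s^*=\mu^{*2}/\sigma^{*2}$, and let $\ell_0=\max_{v>0}\mathbb E\log\phi_v(\xi)$ be the best log-likelihood of a model without spikes.

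**Theorem 1 (Global population level guarantees).** *Let $\alpha_c\le a\le1/2$. Consider model (2) with any $\alpha^*\in(a,1)$, $\mu^*\ne0$ and $\sigma^{*2}>0$.*

*(i) The only stationary point in $\Omega_a$ is $\theta^*$.*

*(ii) The EM iterates converge to $\theta^*$ from every $\theta_0\in\Omega_a$. Moreover, there is $\rho^*<1$ with*

$$\rho^*\le\frac{(1+3s^*/8)\,e^{-s^*/8}}{\sqrt{\alpha^*(1-\alpha^*)}}\tag{5}$$

*such that, for every $\rho\in(\rho^*,1)$ and every compact $\mathcal K\subset\Omega_a$, there is $C<\infty$ with*

$$\|\theta_k-\theta^*\|_2\le C\rho^k\|\theta_0-\theta^*\|_2\qquad\text{for all }\theta_0\in\mathcal K,\ k\ge0.$$

*(iii) If $\theta_0\in\Omega_a$ and $\ell(\theta_0)>\ell_0$, then first order EM converges geometrically to $\theta^*$ for every sufficiently small constant step.*

Three comparisons with Theorem 1 of Dang et al. are useful. First, there is no condition on the signal to noise ratio, apart from $\mu^*\ne0$, which is needed for identifiability.

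Second, EM needs no information to start: $\mu_0$ may even have the wrong sign. For first order EM, the ball around $\theta^*$ is replaced by the set of all points that fit better than the model without spikes.

Third, the bound (5) tends to zero as the signal grows. For the spike size $\mu^*=12\sigma^*$ used in their examples and $\alpha^*=0.9$, it is below $3\times10^{-6}$. Their tabulated first order rates, computed for large signals, lie between 0.932 and 0.999. Note that (5) describes the eventual rate, and the constant $C$ accounts for the initial phase.

The next theorem shows that $\alpha_c$ cannot be lowered. It includes unconstrained EM, which is the case $a=0$.

**Theorem 2 (Sharpness of the threshold).** *Let $0\le a<\alpha_1<\alpha_c$ and $\theta^*=(1-p,\,1,\,p^2)$. For all sufficiently small $p>0$, there is a nonempty open set of initializations in $\Omega_a$ from which the EM iterates satisfy $\alpha_k\le\alpha_1$ for all $k$. In particular, they do not converge to $\theta^*$.*

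We now return to the data in (1). The vector $(z_i)$ may have any distribution independent of the errors, so spikes may be clumped. Let $\hat f$ be any estimate of $f$, possibly computed from the same data, and put

$$\varepsilon_n=\sqrt{\frac{\log(2/\delta)}n}+\Big|\frac1n\sum_iz_i-(1-\alpha^*)\Big|+\Big\{\frac1n\sum_i\big(\hat f(x_i)-f(x_i)\big)^2\Big\}^{1/2}.$$

**Theorem 3 (Global sample level guarantees).** *In the setting of Theorem 1(ii), there are $c,C>0$ depending only on $(\theta^*,a,\rho,\mathcal K)$ such that the following holds with probability at least $1-\delta$, for any $\delta\in(0,1)$. If $\varepsilon_n\le c$, then sample EM on the residuals $y_i-\hat f(x_i)$ satisfies*

$$\|\hat\theta_k-\theta^*\|_2\le C(\rho^k+\varepsilon_n)\qquad\text{for all }\hat\theta_0\in\mathcal K,\ k\ge0.$$

For a known trend and independent spikes, this gives an error of order $n^{-1/2}$ after $O(\log n)$ iterations. Theorem 2 of Dang et al. assumes a local start and gives no rate for its error term.

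## 5 Discussion

A lower bound of 1/2 on the baseline weight makes the EM step of *smoothEM* globally convergent, and the smallest bound with this property is $\alpha_c$. Our results have several limits. The constants $C$ are not explicit and depend on $\theta^*$. Theorem 3 passes on the error of $\hat f$, but does not bound that error for a particular smoother. We do not treat lower bounds $a>1/2$, or spikes whose variance differs from that of the baseline.

## Supplementary Material: Proofs and technical details

### S1 The role of the constant $\alpha_c$

Define

$$K(\pi,u)=\log\{1+\pi(e^u-1)\}-\frac{\pi u^2}2,\qquad R_\pi(u)=\frac1{\pi+(1-\pi)e^{-u}}.$$

Then $\partial_uK=\pi\{R_\pi(u)-u\}$. On $(0,\infty)$, the function $(e^u-1)/u^2$ decreases to its minimum $c_*$ at $u_c$ and then increases. From (3),

$$1+\pi_c(e^{u_c}-1)=e^{u_c}/u_c=2c_*.\tag{6}$$

**Lemma 2.** *(a) For $\pi\in(0,1)$, the equation $R_\pi(u)=u$ has a unique real root $u_\pi$. It exceeds 1, decreases strictly in $\pi$, and equals $u_c$ at $\pi_c$. Also, $R_\pi(u)-u$ has the sign of $u_\pi-u$, and $K(\pi,u_\pi)>0$.*

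*(b) Let $0<\pi\le\pi_c$, $0<p<1$ and $m,s,r>0$. Suppose that*

$$1+p(e^{mt}-1)\le e^{rt^2/2}\{1+\pi(e^{st}-1)\}\quad\text{for all }t>0.$$

*Then $pm^2<\pi s^2+r$.*

*Proof.* (a) The function $u/R_\pi(u)$ is below 1 for $u\le1$ and tends to infinity. For $u>0$ it increases strictly in $\pi$. Where it equals 1 we have $1-\pi=(u-1)/\{u(1-e^{-u})\}$, and its derivative there is

$$\frac{1-(u^2-u+1)e^{-u}}{u(1-e^{-u})}>0.$$

The root is therefore unique. The remaining claims follow from (6) and $K(\pi,0)=0$.

(b) Suppose that $pm^2\ge Ps^2$, where $P=\pi+r/s^2>\pi$. Put $u=st$. Since $e^{mt}-1\ge c_*m^2t^2$, the hypothesis gives

$$\log(1+c_*Pu^2)-Pu^2/2\le K(\pi,u)\quad\text{for all }u>0.\tag{7}$$

For $0<u\le u_c$ and $\pi'<\pi_c$, (6) yields

$$\partial_\pi K(\pi',u)=\frac{e^u-1}{1+\pi'(e^u-1)}-\frac{u^2}2>\frac{c_*u^2}{2c_*}-\frac{u^2}2=0.$$

If $P\le\pi_c$, take $u=u_c$. The left side of (7) is $K(P,u_c)>K(\pi,u_c)$, a contradiction. If $P>\pi_c$, take $u=u_c\sqrt{\pi_c/P}<u_c$. The left side is $K(\pi_c,u_c)>K(\pi_c,u)\ge K(\pi,u)$ by (a), again a contradiction. ∎

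### S2 Proof of Theorem 1(i)

The point $\theta^*$ maximizes $\ell$, so it is stationary. Let $\theta$ be any stationary point. Then $\mu\ne0$, since otherwise (4) would give $\mu^+=\mathbb E\xi\ne0$. Rescale the data to $X=\mu\xi/\sigma^2$. The true law and the fit become

$$(1-p)N(0,v)+pN(m,v)\qquad\text{and}\qquad\alpha N(0,s)+\pi N(s,s),$$

with $m\ne0$, $s=\mu^2/\sigma^2$, $p<1-a\le\pi_c$ and $\pi\le1-a$. The posterior is

$$w(x)=\{1+e^{-(x-x_0)}\}^{-1},\qquad x_0=s/2-\operatorname{logit}\pi.$$

We keep $v,m,x_0$ fixed and let the true weight vary. For $\tau\in[0,1]$, let $\mathbb E_\tau$ denote expectation under $(1-\tau)N(0,v)+\tau N(m,v)$. Define

$$\begin{aligned}\pi(\tau)&=\mathbb E_\tau w,& s(\tau)&=\mathbb E_\tau[Xw]/\pi(\tau),\\ \eta(\tau)&=\operatorname{logit}\pi(\tau)+x_0-s(\tau)/2,\quad& g(\tau)&=s(\tau)-v+\pi(\tau)s(\tau)^2-\tau m^2.\end{aligned}$$

Stationarity gives

$$s(p)=s,\qquad g(p)=0,\qquad\eta(p)=\operatorname{logit}\pi(p)-\operatorname{logit}\pi\ge0.\tag{8}$$

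A strict inequality is possible only when the constraint is active:

$$\eta(p)>0\ \Longrightarrow\ \pi=1-a\ge1/2\ \text{ and }\ p<\pi<\pi(p).\tag{9}$$

Let $W(t)=\mathbb Ew(t+\sqrt vZ)$, $A=W(0)$ and $B=W(m)$. Then $\pi(\tau)=A+\tau(B-A)$, and Gaussian integration by parts gives

$$\pi(\tau)s(\tau)=\tau mB+v\,\mathbb E_\tau[w(1-w)].\tag{10}$$

Hence $0<s(0)<v$ and $s(1)>m$. If $m<0$, then $s(\tau)<v$ for all $\tau$. If $m>0$, then $\pi(\tau)$ and $s(\tau)$ increase strictly, the latter because tilting by $e^{mx/v}$ raises the mean.

#### Step 1: comparison with sums of exponentials

Fix $\tau\in(0,1)$, put $r=s(\tau)-v$, and define

$$N(t)=e^{-vt^2/2}\,\frac{\mathbb E_\tau[e^{tX}(1-w)]}{1-\pi(\tau)},\qquad\Delta=N'(0)=\frac{\tau m-\pi(\tau)s(\tau)}{1-\pi(\tau)}.$$

Using $e^x(1-w)=e^{x_0}w$, we obtain

$$N(0)=1,\qquad N(1)=e^{r/2+\eta(\tau)},\qquad N'(1)=rN(1),$$

$$g(\tau)=r-\{1-\pi(\tau)\}N''(0)-\pi(\tau)(\log N)''(1).\tag{11}$$

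Let $\nu_\lambda=\delta_\lambda+e^{\lambda-x_0+v/2}\delta_{\lambda+v}$, where $\delta_y$ is a point mass at $y$. Then $(1-w)(\phi_v*\nu_\lambda)=\phi_v(\cdot-\lambda)$. So Lemma 1 controls the zeros and signs of $N(t)-\sum_jC_je^{\lambda_jt}$ through the measure

$$\frac{(1-\tau)\delta_0+\tau\delta_m}{1-\pi(\tau)}-\sum_jC_j\nu_{\lambda_j}.\tag{12}$$

As a first application,

$$m>v\ \text{ and }\ s(\tau)=v\quad\Longrightarrow\quad\eta(\tau)<0.\tag{13}$$

Indeed, $N-N(1)$ then has a double zero at 1. The measure (12) has atoms only at $0<v<m$, so their signs must be $+,-,+$. It follows that $N(0)>N(1)$.

**Lemma 3.** *Let $m>0$, $\tau\in(0,1)$ and $\eta(\tau)=0$.*

*(a) If $r>0$ and $\pi(\tau)\le\pi_c$, then $g(\tau)>0$.*

*(b) If $r<0$, $\Delta>0$ and $\tau\le\pi_c$, then $g(\tau)<0$.*

*Proof.* In this proof $\pi,s$ stand for $\pi(\tau),s(\tau)$, and $\alpha=1-\pi$. Since $\eta(\tau)=0$, the density $q=\alpha\phi_s+\pi\phi_s(\cdot-s)$ has posterior $w$.

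*The case $r\Delta\le0$.* Put

$$h(t)=\mathbb E_\tau[e^{tX}(1-w)]-\int e^{tx}(1-w)q\,dx.$$

Then $h(0)=h(1)=h'(1)=0$ and $h'(0)=\alpha\Delta$. The difference of the two mixture densities is $\phi_{\min(s,v)}*\nu$, where $r\nu$ consists of two positive atoms and a negative density. Thus $rh$ has at most four zeros and is negative near $\pm\infty$.

Since $rh'(0)\le0$, the fourth zero lies in $(-\infty,0]$. Hence $rh\le0$ on $[0,\infty)$. Now

$$\mathbb E_\tau e^{tX}-\int e^{tx}q\,dx=h(t)+e^{-x_0}h(t+1).$$

For $r>0$, this gives the hypothesis of Lemma 2(b), whose conclusion is $g(\tau)>0$. For $r<0$, apply Lemma 2(b) with the two mixtures exchanged to get $g(\tau)<0$.

*The case $r>0$, $\Delta>0$.* Let $j(u)=(1-e^{-u})/u$, a decreasing function. For $b_1\ge r/2$, define $b_2>0$ and a convex function $G$ by

$$j(b_1+b_2)=\frac{1-e^{-b_1}}{b_1+r/2},\qquad G(t)=\frac{(e^{b_2}-1)e^{-b_1t}+(1-e^{-b_1})e^{b_2t}}{e^{b_2}-e^{-b_1}}.\tag{14}$$

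Then $G(0)=G(1)=1$ and $G'(1)=r/2$. So $\tilde N(t)=e^{rt/2}G(t)$ agrees with $N$ at 0 and to first order at 1. Also $\tilde N'(0)=G'(0)+G'(1)$.

Write $G(\frac12+y)=G_e(y)+G_o(y)$ as the sum of its even and odd parts. The odd part is a positive multiple of $\sinh(b_2y)$ minus a positive multiple of $\sinh(b_1y)$, and it vanishes at $y=\frac12$. The ratio of these two functions is monotone. Therefore $G_o\le0$ on $[0,\frac12]$ if $b_2>b_1$, and $\tilde N'(0)=2G_o'(\frac12)\le0$ if $b_2\le b_1$.

When $b_1=r/2$, one exponent of $\tilde N$ is 0 and the other is positive. The measure (12) is then supported on $[0,\infty)$ and can be positive only at 0 and $m$. The three known zeros of $N-\tilde N$ force the signs $+,-,+,-$, and there is no other zero. Hence $\tilde N'(0)>\Delta$.

As $b_1\to\infty$ we have $b_2\to r/2$, so eventually $\tilde N'(0)\le0$. By continuity, we may fix $b_1>r/2$ with $\tilde N'(0)=\Delta$. Then $\gamma=b_2-b_1>0$.

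For this choice, $N-\tilde N$ has double zeros at 0 and 1. The measure (12) has at most two positive atoms, so its signs are $-,+,-,+,-$. Thus $N''<\tilde N''$ at both points. With $V=(\log G)''$, (11) gives

$$g(\tau)>r-\alpha V(0)-\pi V(1)-\Delta^2.\tag{15}$$

We next show that $\gamma\le u_c$. For $b>0$, the inequality $j(2b+u_c)\le j(b)/2$ rearranges to $2b(1-e^{-b-u_c})\le u_c(e^b-1)$. This holds because

$$2(1-e^{-b-u_c})\le u_c+2be^{-u_c}\le u_c(1+b/2).$$

By (14), $j(2b_1+\gamma)\ge j(b_1)/2$. Hence $\gamma\le u_c$.

Since $G$ is a sum of two exponentials, $GG''-G'^2=V(0)e^{\gamma t}$. In particular $V(1)=e^\gamma V(0)$. Multiplying the identity by $2t$ and integrating by parts gives

$$r=2V(0)\int_0^1te^{\gamma t}dt+4\int_0^1tG'(t)^2dt.\tag{16}$$

We bound the two terms separately. For the first, consider

$$2\int_0^1te^{\gamma t}dt-\alpha_c-\pi_ce^\gamma=\sum_{k\ge1}\Big(\frac2{k+2}-\pi_c\Big)\frac{\gamma^k}{k!}.$$

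Only the first coefficient is positive, and the series vanishes at $\gamma=u_c$ by (6). So it is nonnegative on $[0,u_c]$. As $\pi\le\pi_c$, the first term in (16) is at least $\alpha V(0)+\pi V(1)$.

For the second term, $G_o\le0$ and the convexity of $G_e$ give

$$\int_0^1(2t-1)G\,dt\le0,\qquad\int_0^1(2t-1)G'^2dt=-8\int_0^{1/2}(yG_e')'G_o\,dy\ge0.$$

Using $G''=\gamma G'+b_1b_2G$ and the Cauchy–Schwarz inequality,

$$\Delta=\int_0^1(2t-1)G''dt\le\gamma\int_0^1(2t-1)G'dt\le\gamma\Big(\frac13\int_0^1G'^2dt\Big)^{1/2}.$$

Therefore $4\int tG'^2\ge2\int G'^2\ge6\Delta^2/\gamma^2\ge\Delta^2$. Together with (15) and (16), this proves $g(\tau)>0$. ∎

#### Step 2: the weight that the posterior reproduces

For $m>0$, let $\tau_1=A/(A+1-B)$ be the solution of $\pi(\tau)=\tau$. If $p<\pi(p)$, then $p<\pi(p)<\tau_1$.

**Lemma 4.** *Let $m>0$ and $\tau_1>1/2$. Then $m>2x_0$. If $m\le v$, then $\eta(\tau_1)\le0$. If $m>v$, then $g(\tau_1)>0$.*

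*Proof.* We have $W(0)>1-W(m)=W(2x_0-m)$, so $m>2x_0$.

Let $S(y)=\operatorname{sech}(y/2)$ and $T=\phi_v*S$. The function $T$ is even. It is log-concave, being a convolution of log-concave functions. Let $\zeta(z)$ be the mean of the density $S(y)\phi_v(y-z)/T(z)$. Then $v\zeta'$ is its variance.

The Brascamp–Lieb (1976) inequality states that a density $e^{-U}$ with $U''>0$ has variance at most $\mathbb E[1/U'']$. Here $U''=1/v+S^2/4$, so

$$0<T\zeta'\le\chi:=\max_{0<S\le1}\frac S{1+vS^2/4}=\begin{cases}(1+v/4)^{-1},&v\le4,\\ v^{-1/2},&v\ge4.\end{cases}\tag{17}$$

Put $z_0=v/2-x_0$, $z_1=m-x_0-v/2$ and $T_i=T(z_i)$. Note that $z_0+z_1=m-2x_0>0$. With $y=x-x_0$ we have $w=e^{y/2}S/2$ and $1-w=e^{-y/2}S/2$. Completing squares gives

$$A=\tfrac12e^{z_0/2-v/8}T_0,\qquad1-B=\tfrac12e^{-z_1/2-v/8}T_1.$$

The same calculation, together with $(1-\tau_1)A=\tau_1(1-B)$, gives

$$m-s(\tau_1)=(1-B)\{\zeta(z_1)-\zeta(z_0)\}.$$

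If $m\le v$, then $|z_1|\le z_0$. So $T_0\le T_1$ and $s(\tau_1)\ge m$. Hence

$$\eta(\tau_1)=\{m-s(\tau_1)\}/2+\log(T_0/T_1)\le0.$$

If $m>v$, put $d=m-v=z_1-z_0$, $\vartheta=\{\zeta(z_1)-\zeta(z_0)\}/d$ and $\kappa=\tau_1(1-B)$. Since $1-B\le2\kappa$ and $s(\tau_1)<m$,

$$g(\tau_1)=d\,\big[1-(1-B)\vartheta-\kappa\vartheta\{m+s(\tau_1)\}\big]\ge d\,\{1-2(1+m)\kappa\vartheta\}.$$

Now $z_1\ge|z_0|$, so $1/T_1\ge1/T_0$ and $e^{z_1/2}\ge e^{-z_0/2}$. Chebyshev's sum inequality and the arithmetic–geometric mean inequality give

$$\frac1\kappa=\frac1A+\frac1{1-B}\ge2e^{v/8+d/4}\Big(\frac1{T_0}+\frac1{T_1}\Big).$$

By (17) and the convexity of $1/T$, we have $\vartheta\le\frac\chi2(1/T_0+1/T_1)$. Thus

$$2(1+m)\kappa\vartheta\le\tfrac12(1+v+d)\,\chi\,e^{-v/8-d/4}.$$

For $v\le4$, use $1+v+d\le4e^{(v+d-3)/4}$ and $e^{v/8}\le1+v/4$. The right side is then at most $2e^{-3/4}<1$. For $v\ge4$, the right side decreases in $d$, so it is at most $\frac58\sqrt v\,e^{-v/8}\le\frac54e^{-1/2}<1$. ∎

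#### Step 3: if $s\ge v$, then $\theta=\theta^*$

In this case $m>0$ by (10).

Suppose first that $\eta(p)=0$. Lemma 3(a) and $g(p)=0$ exclude $s>v$. So $s=v$, and $N-1$ has a zero at 0 and a double zero at 1. The measure (12) has at most three atoms, so it must vanish. This gives $m=v=s$ and $p=\pi$, that is, $\theta=\theta^*$.

Suppose next that $\eta(p)>0$. By (8) and (9), $pm^2\ge\pi(p)s^2>ps^2$, so $m>s\ge v$. Choose $\tau_0\in(0,p]$ with $s(\tau_0)=v$. By (13), $\eta(\tau_0)<0$, so $\eta(\tilde\tau)=0$ for some $\tilde\tau\in(\tau_0,p)$. There we have $v<s(\tilde\tau)<s$ and

$$\operatorname{logit}\pi(\tilde\tau)=s(\tilde\tau)/2-x_0<\operatorname{logit}\pi.$$

Lemma 3(a) gives $g(\tilde\tau)>0$. By (9), $\tau_1>\max\{p,1/2\}$, so Lemma 4 gives $g(\tau_1)>0$. On the other hand, (10) and the Cauchy–Schwarz inequality give

$$A\,g(0)=(\mathbb E_0Xw)^2-v\,\mathbb E_0w^2<0.$$

The function $\pi(\tau)g(\tau)$ is a polynomial of degree at most two. It is negative at 0, positive at $\tilde\tau$, zero at $p$ and positive at $\tau_1$, where $0<\tilde\tau<p<\tau_1$. This is impossible.

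#### Step 4: a reduction when $s<v$

**Lemma 5.** *If $s<v$ and $\pi\ge1/2$, then $m>0$ and $p\ge\pi(p)$.*

*Proof.* Suppose that $m<0$. Then $A>\pi(p)\ge1/2$, so $x_0<0$ and $s<2\operatorname{logit}\pi_c<1$. But (10) gives $s/2<v/4$, and $g(p)=0$ gives $v<s+s^2$. These imply $s>1$, a contradiction. So $m>0$.

Suppose now that $p<\pi(p)$. Then $\tau_1>1/2$, and $m>2x_0$ by Lemma 4. As a function of $y=\pi(\tau)$, $s(\tau)$ has the form $k_0-k_1/y$. Hence

$$\frac{d\eta}{dy}=\frac1{y^2}\Big(\frac y{1-y}-\frac{k_1}2\Big).$$

So $\eta$ first decreases and then increases, strictly, and either phase may be absent. To contradict $\eta(p)\ge0$, it suffices to find $\tau_-\le p<\tau_+$ with $\eta(\tau_-)<0$ and $\eta(\tau_+)\le0$.

If $m\le v$, take $\tau_+=\tau_1$ and use Lemma 4. If $m>v$, then $s(p)<v<s(1)$; take $\tau_+$ with $s(\tau_+)=v$ and use (13).

If $x_0\le0$, take $\tau_-=0$. In this case $w(z)+w(-z)\le2w(0)$, so $A\le w(0)$ and $\eta(0)\le-s(0)/2<0$.

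If $x_0>0$, then $A<1/2$, and we take $\tau_-\le p$ with $\pi(\tau_-)=1/2$. Consider the curve

$$t\mapsto\big(W(t),\,(\phi_v*(xw))(t)\big).$$

The function $xw=w(x_0+\operatorname{logit}w)$ is strictly convex in $w$. By Lemma 1, for $0<t<m$ the curve lies below the chord joining its points at $t=0$ and $t=m$. So the midpoint of its points at $t=0$ and $t=2x_0$ also lies below this chord. That midpoint is

$$\Big(\tfrac12,\ \tfrac12\{x_0+\mathbb E\,Y\tanh(Y/2)\}\Big),\qquad Y\sim N(x_0,v).$$

The chord passes through $(\frac12,\frac12s(\tau_-))$. Since $2x_0\le s<v$,

$$s(\tau_-)>x_0+\mathbb E\,Y\tanh(Y/2)>x_0+\mathbb E\,Y\tanh(x_0Y/v)=2x_0.$$

Thus $\eta(\tau_-)=x_0-s(\tau_-)/2<0$. ∎

#### Step 5: a test function

Let $q=\alpha\phi_s+\pi\phi_s(\cdot-s)$. Among the functions $(1-w)P_0+wP_1$ with

$$P_0=x^2-s+cx+e_0,\qquad P_1=(x-s)^2-s+c_1(x-s)+e_1,$$

let $\psi$ be the one of least norm in $L^2(q)$. From now on, $c,c_1,e_0,e_1$ are its coefficients.

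**Lemma 6.** *Let $\pi\le\pi_c$. Then $\alpha e_0+\pi e_1=0$, and $F=\phi_s*\psi$ is positive except at $0$ and $s$, where it vanishes. If $c<0$, then*

$$\pi>\tfrac12,\qquad s>12,\qquad c>-0.28,\qquad\mathbb E\psi(\sqrt uZ)\ge\frac{u-s}{10}\ \text{ for all }u\ge s.$$

*Proof.* The normal equations say that $F$ and $F'$ vanish at 0 and $s$. By Rolle's theorem, $P_0+e^{x-x_0}P_1$ has at most five zeros. It is positive near $\pm\infty$, so $\psi$ has at most four sign changes. Lemma 1 gives the claim on $F$.

Put $y=x-s/2$, $y_0=\log(\alpha/\pi)$ and $\Sigma=c+c_1$. Write $P_1-P_0=L=L_0+L_1y$, so that

$$L_0=e_1-e_0-s\Sigma/2,\qquad L_1=-2s+c_1-c.$$

Let

$$\omega=\frac{w(1-w)q}{\alpha\pi}=\frac{e^{-s/8}\phi_s(y)}{\alpha e^{-y/2}+\pi e^{y/2}},\qquad J_i=\int y^iL\,\omega\,dy.\tag{18}$$

Since $\psi=P_0+wL=P_1-(1-w)L$, the normal equations read

$$e_0=-\pi J_0,\quad e_1=\alpha J_0,\quad cs=-\pi(J_1+sJ_0/2),\quad c_1s=\alpha(J_1-sJ_0/2).$$

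In particular $\alpha e_0+\pi e_1=0$, and

$$c=\pi\Sigma-2\alpha\pi J_1/s,\qquad\alpha c+\pi c_1=-\alpha\pi J_0,\qquad L_0=J_0-s\Sigma/2.\tag{19}$$

*Bounding $J_1$.* For any coefficients, the squared norm equals

$$2s^2+\alpha(c^2s+e_0^2)+\pi(c_1^2s+e_1^2)-\alpha\pi\int L^2\omega\,dy.$$

At the minimum it equals the inner product of $\psi$ with the function whose four coefficients are zero. This inner product is $2s^2+2s\alpha\pi J_1$.

Hoeffding's lemma bounds the last denominator in (18) by $e^{(\pi-\alpha)y/2+y^2/8}$. So $\omega$ dominates a multiple of a Gaussian density with variance $s/(1+s/4)$ and mass at least $e^{-s/8}(1+s/4)^{-1/2}$. For every linear function $L$, it follows that

$$\int L^2\omega\,dy\ge L_1^2s/\Gamma,\qquad\Gamma=e^{s/8}(1+s/4)^{3/2}.$$

Compare the minimum with the choice $(c,c_1,e_0,e_1)=(\pi k,-\alpha k,0,0)$, where $k=2s/(\Gamma-1)$. This gives $J_1\le-2s^2/(\Gamma-1)$. By (19),

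$$c\ge\pi\Sigma+\frac{4\alpha\pi s}{\Gamma-1}.\tag{20}$$

*Bounding $\Sigma$.* If $y_0=0$, then $\Sigma=0$ by symmetry. Otherwise let $O(y)=\psi(s/2+y)-\psi(s/2-y)$. Direct calculation gives

$$(\cosh y+\cosh y_0)\,O(y)=\Sigma y(\cosh y+\cosh y_0)+L_0\sinh y-L_1y\sinh y_0.$$

Use (19), $1+\cosh y_0=1/(2\alpha\pi)$ and $\sinh y_0=(\alpha-\pi)/(2\alpha\pi)$. The right side becomes

$$\frac s2(4\sinh y_0-\Sigma)\,y+\sum_{j\ge1}\frac{(2j+1)\Sigma+L_0}{(2j+1)!}\,y^{2j+1},\tag{21}$$

which is not identically zero.

The function $(\phi_s*O)(t)=F(s/2+t)-F(s/2-t)$ vanishes at 0 and has double zeros at $\pm s/2$. So the odd function $O$ has at least five sign changes, at least two of them on $(0,\infty)$. By Descartes' rule for power series, the coefficients in (21) change sign at least twice. Those with $j\ge1$ change sign at most once. This forces

$$L_0\Sigma<0,\qquad\Sigma\text{ lies strictly between }0\text{ and }4\sinh y_0.\tag{22}$$

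If $\pi\le1/2$, (20) now gives $c>0$. If $1/2<\pi\le\pi_c$, then (3) and (22) give

$$-0.14<y_0<0,\qquad-0.53<\Sigma<0,\qquad\pi\Sigma>-0.28,\qquad4\alpha\pi>0.99.$$

In particular $c>-0.28$. Since $\Gamma$ is convex in $s$ and equals 1 at 0, the ratio $s/(\Gamma-1)$ decreases. At $s=12$ it exceeds $12/35$. So (20) gives $c>0$ whenever $s\le12$.

*The case $c<0$.* Here $s>12$ and $c-c_1=2c-\Sigma\in(-0.56,0.53)$. Thus $-2s-0.53<L_1<0$. By (22), $L_*:=L_0+L_1y_0>0$.

Let $H=-w\log w-(1-w)\log(1-w)$. Then $(x-x_0)w=\log(1+e^{x-x_0})-H$, and so

$$\psi''=2+L_1(w'-H'')+L_*w''.$$

We take expectations under $N(0,u)$ with $u\ge s$, and note that $x_0>s/2-0.14>0$.

- We have $\mathbb Ew''\ge0$, because $w''$ is odd about $x_0$ and positive to its left.
- The logistic law is a scale mixture of centered normals (Andrews and Mallows, 1974). Hence $\mathbb Ew'\le\sup_t\phi_t(x_0)<0.242/x_0$.
- Since $\int H\,dx=2\sum_{k\ge1}k^{-2}<3.29$, we have $-\mathbb EH''=-\int H\phi_u''\,dx<1.32\,s^{-3/2}$.

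By the heat equation,

$$\frac d{du}\mathbb E\psi(\sqrt uZ)=\frac12\mathbb E\psi''\ge1-(s+0.27)\Big(\frac{0.242}{s/2-0.14}+\frac{1.32}{s^{3/2}}\Big).$$

The subtracted term decreases in $s$ and is below 0.9 at $s=12$. Integrating from $u=s$, where the expectation is $F(0)=0$, completes the proof. ∎

#### Step 6: the case $s<v$ is impossible

By (9) and Lemma 5, $\eta(p)=0$, so $\pi(p)=\pi$. Take $\tau=p$, so that $r=s-v<0$ and $\alpha\Delta=pm-\pi s$.

If $\Delta>0$, then $m>0$, and Lemma 3(b) contradicts $g(p)=0$.

If $\Delta\le0$, then (8) and $\alpha e_0+\pi e_1=0$ give $\mathbb E_p\psi=c\alpha\Delta$. On the other hand,

$$\mathbb E_p\psi=(1-p)\,\mathbb EF(\sqrt{|r|}Z)+p\,\mathbb EF(m+\sqrt{|r|}Z)>0.$$

So $c<0$, and Lemma 6 gives $\pi>1/2$, $s>12$ and

$$c\alpha\Delta\ge(1-p)|r|/10>0.046\,|r|.$$

By Lemma 5, $m>0$ and $p\ge\pi$. Since $pm^2=\pi s^2-|r|$, we get $m<s$. Then $pm\ge pm^2/s=\pi s-|r|/s$, so $|\alpha\Delta|\le|r|/s$. Hence

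$$c\alpha\Delta\le0.28\,|r|/12<0.024\,|r|,$$

a contradiction. Steps 3 and 6 prove part (i). ∎

### S3 Proof of Theorem 1(ii) and (iii)

We return to the original scale. Write $p^*=1-\alpha^*$ and $m_2=\mathbb E\xi^2=\sigma^{*2}+p^*\mu^{*2}$.

*The iterates are bounded.* Since $\xi$ has a bounded density, $v_0=\inf_\mu\mathbb E\min\{\xi^2,(\xi-\mu)^2\}$ is positive. By (4), $v_0\le\sigma_k^2\le m_2$ for $k\ge1$.

Let $\beta=\mu/\sigma^2$. For $\beta\ge0$, the function $w_\theta(x)$ is nondecreasing and $e^{-\beta x}w_\theta(x)$ is nonincreasing. So $\mu^+$ lies between $\mathbb E\xi$ and $\mathbb E\xi e^{\beta\xi}/\mathbb Ee^{\beta\xi}$. The case $\beta<0$ is symmetric. Therefore

$$|\mu_{k+1}|\le(\sigma^{*2}/\sigma_k^2)|\mu_k|+|\mu^*|.\tag{23}$$

As $|\mu|\to\infty$, $w_\theta(x)\to0$ for each $x$, uniformly over $\alpha\ge a$ and $\sigma^2\in[v_0,m_2]$. Also $(\sigma^2)^+\ge m_2-\mathbb E\xi^2w$. So there is $D$ such that $|\mu_{k-1}|\ge D$ implies $\sigma_k^2\ge\sigma^{*2}+p^*\mu^{*2}/2$, for $k\ge2$.

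In that case the coefficient in (23) is at most a constant smaller than 1. Otherwise $|\mu_{k-1}|<D$, and two applications of (23) bound $|\mu_{k+1}|$ by a constant. Hence $(\mu_k)$ is bounded.

*The spike weight does not vanish.* The function $\ell$ extends continuously to $\pi=0$. So does $M$, once $\mu^+$ is written with the weights $w/\pi$. The set $\mathcal L$ of limit points of $(\theta_k)$ is then compact and satisfies $M(\mathcal L)=\mathcal L$. Since $\ell(\theta_k)$ is nondecreasing, $\ell$ is constant on $\mathcal L$.

Any point of $\mathcal L$ with $\pi>0$ is thus a fixed point, and equals $\theta^*$ by (i). If there is such a point, then $\ell=\ell(\theta^*)>\ell_0$ on $\mathcal L$. This excludes points with $\pi=0$, so $\mathcal L=\{\theta^*\}$.

Otherwise $\pi_k\to0$, and $\sigma^2=m_2$ on $\mathcal L$. There, with $u=\mu\mu^*/m_2$,

$$\mu^+=\sigma^{*2}\mu/m_2+p^*\mu^*R_{p^*}(u),\qquad\mathbb E[w/\pi]=e^{K(p^*,u)}.$$

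This map of $\mu$ is increasing, so it fixes the largest and the smallest value of $\mu$ on $\mathcal L$. Its fixed points satisfy $u=R_{p^*}(u)$. By Lemma 2(a), $\mathcal L$ is a single point and

$$\pi_{k+1}/\pi_k\to e^{K(p^*,u_{p^*})}>1.$$

This contradicts $\pi_k\to0$. Hence $\theta_k\to\theta^*$.

*The rate.* The constraint is inactive near $\theta^*$. The Jacobian of $M$ there is $I_c^{-1}I_m$, where $I_c$ and $I_m$ are the complete and the missing information (Dempster, Laird and Rubin, 1977). Evaluated at $\theta^*$, they are

$$I_c=\operatorname{diag}\Big(\frac1{\alpha\pi},\frac\pi{\sigma^2},\frac1{2\sigma^4}\Big),\qquad I_m=\mathbb E\big[w(1-w)\,\nabla\!\operatorname{logit}w\,(\nabla\!\operatorname{logit}w)^\top\big].$$

The Fisher information $I_c-I_m$ is positive definite, because $1,w,xw,x^2$ are linearly independent. So the Jacobian has norm $\rho^*<1$ in the norm induced by $I_c$.

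This norm is at most the trace. With $\omega$ as in (18) and $s=s^*$, the trace is

$$\int\Big\{1+\alpha^*\frac{(y-s)^2+sy-3s^2/4}{s}+2\alpha^*p^*y^2\Big\}\omega\,dy,$$

where the middle numerator equals $(y-s/2)^2$. Since $\omega\le e^{-s/8}\phi_s(y)/(2\sqrt{\alpha^*p^*})$, we obtain (5).

For $\rho\in(\rho^*,1)$, the map $M$ is a $\rho$-contraction on a small ball around $\theta^*$ in that norm. Every orbit enters the interior of this ball. By continuity and compactness, all orbits from $\mathcal K$ do so within a common number of steps. This proves (ii).

*First order EM.* The set $\{\theta\in\Omega_a:\ell(\theta)\ge\ell(\theta_0)\}$ is compact. Indeed,

$$\ell(\theta)\le-\tfrac12\log\sigma^2-v_0/(2\sigma^2)$$

confines $\sigma^2$ to a compact interval. On that interval, Fatou's lemma gives $\limsup\ell\le\ell_0$ as $\pi\to0$ or $|\mu|\to\infty$.

The gradient and Hessian of $\ell$ are bounded on a neighborhood of this set. For small $h$, the usual estimate for projected gradient steps gives

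$$\ell(\theta_{k+1})\ge\ell(\theta_k)+\|\theta_{k+1}-\theta_k\|_2^2/(2h).$$

So the iterates stay in the set and all their limit points are stationary. By (i), $\theta_k\to\theta^*$. The Jacobian of the update at $\theta^*$ is $I-h(I_c-I_m)$, which has norm below 1 for small $h$. This proves (iii). ∎

### S4 Proof of Theorem 2

Let $\pi_1=1-\alpha_1>\pi_c$. By Lemma 2(a), $u_1=u_{\pi_1}$ lies in $(1,u_c)$. The inequality $\partial_\pi K(\pi_1,\beta)>0$ is equivalent to

$$1+\pi_1(e^\beta-1)<2(e^\beta-1)/\beta^2.$$

At $\beta=u_1$ it reads $u_1<2(1-e^{-u_1})$, which is true. On $(0,u_c)$ the left side increases and the right side decreases. So the inequality holds on $[\frac12,\beta_1]$ for some $\beta_1\in(u_1,u_c)$, and $R_{\pi_1}(\beta_1)<\beta_1$.

Use the coordinates $\pi$, $\beta=\mu/\sigma^2$ and $t=\sigma^2/p$. Choose $\varepsilon\in(0,\frac12)$ so small that

$$\partial_\pi K(\pi,\beta)-\beta^2(t-1)/2\ge\varepsilon$$

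whenever $\pi\in[\pi_1,\pi_1+\varepsilon]$, $\beta\in[\frac12,\beta_1]$ and $|t-1|\le\varepsilon$. Define

$$\mathcal B=\{\theta\in\Omega_a:\ \pi\ge\pi_1,\ \tfrac12\le\beta\le\beta_1,\ |t-1|\le\varepsilon\}.$$

We have $w(x)=\pi R_\pi(\beta x-\beta^2pt/2)$, and both true components have standard deviation $p$. Taylor expansion gives, uniformly on $\mathcal B$,

$$\mathbb Ew=\pi+p\,\pi(1-\pi)\{\partial_\pi K(\pi,\beta)-\beta^2(t-1)/2\}+O(p^2),$$

$$\mathbb E\xi w=p\,\pi R_\pi(\beta)+O(p^2),\qquad\mathbb E\xi^2=p+p^2.$$

By (4), $t^+=1+O(p)$ and $\beta^+=R_\pi(\beta)+O(p)$. On $\mathcal B$ we have $1\le R_\pi(\beta)\le R_{\pi_1}(\beta_1)<\beta_1$. For small $p$, we also have $\mathbb Ew\ge\pi$ when $\pi\le\pi_1+\varepsilon$, and $\mathbb Ew\ge\pi-O(p)\ge\pi_1$ otherwise. Since $1-a>\pi_1$, it follows that $M(\mathcal B)\subset\mathcal B$. The set $\mathcal B$ has nonempty interior, and $\alpha\le\alpha_1$ on it. ∎

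### S5 Proof of Theorem 3

By Theorem 1(ii), the population orbits from $\mathcal K$, together with $\theta^*$, form a compact set. Let $\mathcal K'$ be a compact neighborhood of this set in $\Omega_a$. Near the relevant values, the update (4) is a Lipschitz function of the three moments $\mathbb E(w_\theta,\xi w_\theta,\xi^2)$.

For $\theta\in\mathcal K'$, the functions $w_\theta(x)$ and $xw_\theta(x)$ are uniformly Lipschitz in $x$. Their gradients in $\theta$ are bounded by $C(1+x^2)$. Condition on $(z_i)$ and put $\xi_i=\mu^*z_i+\epsilon_i$.

Symmetrization and Dudley's entropy bound show that the expected supremum over $\mathcal K'$ of the centered averages of $w_\theta(\xi_i)$ and $\xi_iw_\theta(\xi_i)$ is at most $C/\sqrt n$. This supremum is a $C/\sqrt n$-Lipschitz function of the Gaussian errors, so Gaussian concentration applies to it. Bernstein's inequality applies to the average of $\xi_i^2$. (See Vershynin, 2018, for these tools.) When $\log(2/\delta)\le n$, all three deviations are therefore at most $C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.

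The conditional means differ from the population moments by at most $C|n^{-1}\sum_iz_i-p^*|$. Replacing $\xi_i$ by $y_i-\hat f(x_i)$ changes the averages by at most a constant times the last term of $\varepsilon_n$. This follows from the Lipschitz bounds and the Cauchy–Schwarz inequality, and it holds simultaneously for all $\hat f$ with $\varepsilon_n\le1$. Hence, when $\varepsilon_n\le c$, the sample update $\hat M$ satisfies

$$\sup_{\theta\in\mathcal K'}\|\hat M(\theta)-M(\theta)\|_2\le C\varepsilon_n.$$

Take a ball around $\theta^*$ inside $\mathcal K'$ on which $M$ is a $\rho$-contraction in the $I_c$ norm. Choose $k_0$ such that $M^{k_0}(\mathcal K)$ lies in the concentric ball of half the radius. Since $M$ is Lipschitz on $\mathcal K'$, induction shows that for small $c$ the sample iterates stay in $\mathcal K'$ and within $C\varepsilon_n$ of the population iterates up to time $k_0$. After that time they remain in the ball and satisfy

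$$\|\hat\theta_{k+1}-\theta^*\|\le\rho\|\hat\theta_k-\theta^*\|+C\varepsilon_n.$$

Summing this recursion proves the theorem. ∎
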